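# Dynamic filtering without a prescribed loss, with application to volatility estimation

Claude

*Autonomous unpublished manuscript*

Filters for the conditional mean of a time series are usually tuned by squared prediction error, but they are often judged by other measures of the unobserved filtering error. We determine which oracle inequalities are then possible, in a martingale model with a known horizon $T$, a trend in a known bounded interval, and a finite family of arbitrary filters. A simple moment condition describes all the Lipschitz, time-averaged oracle inequalities that a causal filter can guarantee together with the exact quadratic one. A single causal filter, which needs neither the loss nor the noise level, satisfies all of them on every time interval. Its leading factor is the best possible for each Lipschitz loss when the law of the noise is unknown. For sub-Gaussian noise and polynomially many filters, the average remainder is, up to logarithms, $T^{-1/2}$ for a loss named in advance, $T^{-1/3}$ uniformly over Lipschitz losses with bounded factor, and $T^{-1/4}$ uniformly over all the inequalities with bounded Lipschitz constant. Each of the three exponents is optimal. Exact factors are computed for volatility filters based on powers of the returns.

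## 1. Introduction

A filter estimates the conditional mean $f_t$ of a time series $\{Y_t\}$ from the observations made before time $t$. Moving averages, exponential smoothers and fitted AR or GARCH models all give families of filters, and one would like to do as well as the best member of a family without knowing which it is. Cheng, Fan and Spokoiny [5] chose the member with the smallest sum of squared prediction errors. For arbitrary filters and sub-Gaussian martingale noise, they proved that its squared filtering error over the fitting period is close to that of the ideal choice.

Their argument depends on the square, for which prediction error and filtering error differ by a martingale and a term common to all filters. Their simulations, however, are reported in mean absolute filtering error, and in their application a power of the volatility is filtered while the volatility itself is of interest. No similar decomposition exists for such measures. The difficulty is familiar in financial econometrics: Hansen and Lunde [11] and Patton [17] showed that a noisy proxy ranks volatility forecasts correctly only under a narrow class of losses. Two questions remain. How close can one come to the ideal filter under the other losses? Must the filter be rebuilt for each of them?

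We answer both questions for a known horizon and a trend in a known bounded interval. For a Lipschitz loss $\ell$, let $c(\ell)$ be the smallest constant such that
$$
E\,\ell(X,EX)\le c(\ell)\,E\,\ell(X,b)
$$
for every random variable $X$ and every point $b$ in the interval. We construct one causal filter whose average loss is at most $c(\ell)$ times that of the ideal filter, plus a remainder, for all losses and all time intervals at once (Theorem 1). If the law of the noise is unknown, no smaller factor can be guaranteed, even by an estimator that knows the loss and sees the whole sample. More generally, our filter satisfies every Lipschitz, time-averaged oracle inequality that can be guaranteed by a causal filter which keeps the factor one for squared error (Theorem 2).

Not knowing the loss therefore costs nothing in the leading factor. It does have a cost in the remainder. For sub-Gaussian noise and polynomially many filters, the remainder is of order $T^{-1/2}$ for a loss named in advance, $T^{-1/3}$ for all Lipschitz losses together, and $T^{-1/4}$ for all the inequalities together, apart from logarithms. None of these exponents can be improved, even with known Gaussian noise (Theorem 3).

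For squared error, causal and local oracle inequalities are known (see [20] and [12]). For other losses, the closest work concerns batch estimation with one given loss. Devroye and Lugosi [7] and Goldenshluger [8] obtained the factor 3 in $L_1$ and $L_p$, and Bousquet, Kane and Moran [3] found the optimal factor 2 for densities in $L_1$. The idea of one forecast serving many losses is that of omniprediction [9]; see [16], [14] and [13] for online results. There the loss is evaluated at the observed outcome. Such results control the filtering error for Bregman losses, but not in general. Under absolute loss, for instance, they target the conditional median of $Y_t$ instead of $f_t$.

Our construction uses known devices from sequential prediction. They are defensive forecasting [19], calibration relative to other predictors [10], threshold probes [16], product weights [4], and the clipping of [6]. Related bounds on all intervals appear in [15]. The contributions here are the description of the attainable inequalities, a monotone linearization which yields the exponent $1/3$, and the matching lower bounds.

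Section 2 formulates the problem and gives examples. The filter is defined and analysed in Section 3, which ends with the lower bounds. Volatility estimation is treated in Section 4.

## 2. Problems of filtering under general losses

Let $Y_1,\dots,Y_T$, $T\ge2$, be adapted to a filtration $(\mathcal F_t)$, with
$$
Y_t=f_t+e_t,\qquad E[e_t\mid\mathcal F_{t-1}]=0,\qquad E[e_t^2\mid\mathcal F_{t-1}]=v_t^2<\infty, \tag{1}
$$
where $f_t$ is predictable. This is the model of [5]. We assume in addition that $f_t$ lies in a known compact interval, which after an affine change of units is $[0,1]$. The variances $v_t^2$ are unknown.

An estimator is *causal* if its value at time $t$ uses only $Y_1,\dots,Y_{t-1}$. We are given $N$ causal filters $\widehat f_{t,\lambda}$, $\lambda\in\Lambda$. All filters and estimators are truncated to $[0,1]$. For a function of several variables, $\|\cdot\|$ denotes the largest of its Lipschitz constants in the separate variables.

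A *loss* is a Lipschitz function $\ell(x,a)$ on $[0,1]^2$ which is zero for $a=x$, is positive otherwise, and does not decrease as $a$ moves away from $x$. An oracle inequality with factor $c$ for a filter $\widehat f_t$ reads
$$
\frac1T\sum_{t=1}^T\ell(f_t,\widehat f_t)\le c\,\min_{\lambda\in\Lambda}\frac1T\sum_{t=1}^T\ell(f_t,\widehat f_{t,\lambda})+\text{remainder}. \tag{2}
$$

We allow more general comparisons. A *criterion* is a Lipschitz function $\Phi(x,m,b)$ on $[0,1]^3$. Its arguments stand for the true value, our forecast and a competing forecast. For an interval $I\subset\{1,\dots,T\}$, put
$$
A_I(\Phi,\lambda)=\frac1{|I|}\sum_{t\in I}\Phi(f_t,\widehat f_t,\widehat f_{t,\lambda}).
$$
The oracle inequality associated with $\Phi$ bounds $A_I(\Phi,\lambda)$ by a small remainder for every $\lambda$. Thus (2) corresponds to
$$
\Phi_{\ell,c}(x,m,b)=\ell(x,m)-c\,\ell(x,b).
$$
We call $\Phi$ *feasible* if
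$$
E\,\Phi(X,EX,b)\le0\quad\text{for all random variables }X\in[0,1]\text{ and all }b\in[0,1]. \tag{3}
$$
We call it *monotone* if it does not increase as $b$ moves away from $x$. The criterion $\Phi_{\ell,c}$ is monotone, and it is feasible exactly when $c\ge c(\ell)$. Taking $b=EX$ shows that $c(\ell)\ge1$. The value $c(\ell)=\infty$ is allowed.

**Example 1** (*Squared error*) The mean minimizes the expected squared error, so $c(\ell)=1$. The same is true of Bregman divergences, which are the robust losses of [17].

**Example 2** (*Absolute error*) Since $E|X-EX|\le E|X-b|+|EX-b|$, we have $c(\ell)\le2$. A Bernoulli variable with small mean, together with $b=0$, shows that $c(\ell)=2$. Selection by squared prediction error has no finite factor for this loss. Take $f_t=0$ and standard normal noise. Let one filter equal $\epsilon$ throughout, and let another equal 1 on a fraction $2\epsilon^2$ of the dates and 0 elsewhere. The first is selected with probability tending to one, although its absolute error is $1/(2\epsilon)$ times that of the second.

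**Example 3** (*Location losses*) Let $\ell(x,a)=\phi(x-a)$, where $\phi\ge0$ is locally Lipschitz on the real line, vanishes only at zero, and is monotone on each half-line. Let $c_\phi$ be the smallest constant with $E\phi(X-EX)\le c_\phi E\phi(X)$ for all bounded $X$. This is the re-centering constant of Pinelis [18]. It is the supremum of $c(\ell)$ over all compact ranges for the trend. By scaling, $c_\phi=c(\ell)$ when $\phi$ is positively homogeneous.

**Example 4** (*Huber-type losses with a varying threshold*) For $r\ge0$ put $H_r(z)=z^2/(|z|+r)$, with $H_0(z)=|z|$. Given a nonnegative 1-Lipschitz function $r(\cdot)$, define
$$
\ell_r(x,a)=H_{r(x)}(x-a).
$$
This loss is convex in $a$, and $\|\ell_r\|\le2$. We claim that $c(\ell_r)\le16$.

Let $m=EX$. From $r(x)\le r(b)+|x-b|$ we get $H_{r(b)}(x-b)\le2\ell_r(x,b)$. By Jensen's inequality, $H_{r(b)}(m-b)\le2E\ell_r(X,b)$. Also, $H_r(z)\le4H_r(z')$ whenever $|z|\le2|z'|$. If $|x-m|\le2|x-b|$, it follows that $\ell_r(x,m)\le4\ell_r(x,b)$. Otherwise $|x-m|\le2|m-b|$ and $r(b)\le r(x)+|x-m|/2$, so
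$$
\ell_r(x,m)\le\tfrac32H_{r(b)}(x-m)\le6H_{r(b)}(m-b)\le12E\ell_r(X,b).
$$
Adding the two bounds and taking expectations proves the claim.

**Example 5** (*Other comparisons*) The monotone criterion $\ell(x,m)-c\,\ell'(x,b)-a$ allows different losses on the two sides of (2) and an additive allowance $a$. Multiplying a feasible criterion by a nonnegative Lipschitz weight $w(m,b)$ gives another feasible criterion, in general not monotone. It restricts the comparison to particular dates, such as those on which both forecasts are high.

## 3. Adaptation to the filter and to the loss

### 3.1. Construction of the adaptive filter

The quantity $\Phi(f_t,m,b)$ has in general no unbiased estimate, but a linear function of $f_t$ has one. The following lemma supplies a linear majorant. Its first assertion is a one-step case of the duality between martingale inequalities and deterministic ones (see [1]).

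**Lemma 1** *Let $\Phi$ be feasible, with $\|\Phi\|\le1$. There is a function $\psi$ with values in $[-1,1]$ such that*
$$
\Phi(x,m,b)\le\psi(m,b)(x-m)\quad\text{for all }x,m,b. \tag{4}
$$
*If $\Phi$ is monotone, $\psi$ can be taken nondecreasing in $b$. The same holds with any compact interval in place of $[0,1]$.*

**Proof.** Fix $m,b$ and put $q(x)=\Phi(x,m,b)/(x-m)$. Taking $X=m$ in (3) gives $\Phi(m,m,b)\le0$, and hence
$$
\Phi(x,m,b)\le|x-m|. \tag{5}
$$
Thus $q\le1$ to the right of $m$ and $q\ge-1$ to its left. For $x<m<x'$, apply (3) to the law on $\{x,x'\}$ with mean $m$. This gives $q(x')\le q(x)$. Therefore
$$
\underline\psi(m,b):=\max\Big\{-1,\ \sup_{x>m}q(x)\Big\}\ \le\ \min\Big\{1,\ \inf_{x<m}q(x)\Big\}=:\overline\psi(m,b),
$$
and every number between these two satisfies (4).

Now let $\Phi$ be monotone. For $x>m$, the ratio $q(x)$ is nondecreasing in $b$ on $b\le m$. For $x<m$ it is nondecreasing in $b$ on $b\ge m$, because its denominator is negative. Take $\psi=\underline\psi$ for $b\le m$ and $\psi=\overline\psi$ for $b>m$. Each piece is nondecreasing, and $\underline\psi(m,m)\le\overline\psi(m,m)$ joins them in the right order. ∎

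For an integer $M\ge1$, define the tent and ramp functions
$$
\chi_i(y)=(1-|My-i|)_+,\qquad \rho_j(y)=\sum_{i\ge j}\chi_i(y),\qquad i,j\in\mathbb Z.
$$
Their dependence on $M$ is suppressed. The tents sum to one. Put $\psi_{ij}=\psi(i/M,j/M)$ and
$$
\psi_M(m,b)=\sum_{i,j=0}^M\psi_{ij}\,\chi_i(m)\chi_j(b).
$$
If $\chi_i(m)\chi_j(b)>0$, then (4) gives $\Phi(x,m,b)\le\psi_{ij}(x-i/M)+2/M$. Replacing $i/M$ by $m$ costs at most $1/M$, and averaging yields
$$
\Phi(x,m,b)\le\psi_M(m,b)(x-m)+3/M. \tag{6}
$$

Let $\mathcal H$ consist of the following functions of $(m,b)$, which we call *probes*:
$$
\pm\chi_i(m)\chi_j(b),\qquad\pm\chi_i(m)\rho_j(b),\qquad\pm\rho_j(b-m),\qquad b-m,
$$
for $1\le M\le T$, $0\le i\le M$ and $|j|\le M$. The user may also name in advance at most $T$ nonconstant feasible criteria, but need not name any. For each named $\Phi$ we add the probe $\psi_T$ associated with $\Phi/\|\Phi\|$. All probes are continuous and bounded by one in absolute value, and $|\mathcal H|=O(T^3)$.

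Let $h^\circ(m,b)$ be the projection of $h(m,b)$ onto $[-Tm,\,T(1-m)]$. Then $|h^\circ|\le|h|$ and $h^\circ(0,b)\ge0\ge h^\circ(1,b)$. The projection lowers $h$ only if $m>1-1/T$, raises it only if $m<1/T$, and changes it by at most one. Hence
$$
\{h(m,b)-h^\circ(m,b)\}(x-m)\le1/T\quad\text{for all }x\in[0,1]. \tag{7}
$$

The filter keeps one weight for each $\theta=(h,\lambda,\tau,k)$ in $\Theta=\mathcal H\times\Lambda\times\{1,\dots,T\}^2$. Here $\tau$ is a starting date and $k$ sets a step size. Begin with $W_{\theta,0}=1$ and $B_0=1$. At time $t$, put
$$
a_{\theta,t}(m)=\frac{h^\circ(m,\widehat f_{t,\lambda})}{2k}\,\mathbf 1\{t\ge\tau,\ B_{t-1}\le k\},
$$
and let $\widehat f_t$ be the smallest solution in $[0,1]$ of
$$
\sum_{\theta\in\Theta}W_{\theta,t-1}\,a_{\theta,t}(m)=0. \tag{8}
$$
Once $Y_t$ is observed, set $Z_t=Y_t-\widehat f_t$ and
$$
B_t=\max(B_{t-1},|Z_t|),\qquad\widetilde Z_t=Z_tB_{t-1}/B_t,\qquad W_{\theta,t}=W_{\theta,t-1}\{1+a_{\theta,t}(\widehat f_t)\widetilde Z_t\}.
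$$
Since $|a_{\theta,t}\widetilde Z_t|\le1/2$, the weights stay positive. The left side of (8) is continuous, nonnegative at $m=0$ and nonpositive at $m=1$, so a solution exists. The filter is causal. It has $O(NT^5)$ weights, a number we have not tried to reduce.

### 3.2. Properties of the adaptive filter

Fix $\delta\in(0,1)$, which the filter does not use, and define
$$
L=\log\frac{|\Theta|}{\delta},\qquad B=1+\max_{t\le T}|e_t|,\qquad s_t^2=1+v_t^2+e_t^2,\qquad
\kappa_I=\frac{L}{|I|}\Big(B+\frac1{|I|}\sum_{t\in I}s_t^2\Big).
$$
Note that $1\le L=O\{\log(NT/\delta)\}$ and $\kappa_I\ge1/T$.

**Lemma 2** *With probability at least $1-\delta$, for all $h\in\mathcal H$, all $\lambda\in\Lambda$ and all intervals $I$,*
$$
\sum_{t\in I}h_t\,(f_t-\widehat f_t)\le9\Big\{\Big(L\sum_{t\in I}h_t^2s_t^2\Big)^{1/2}+BL\Big\},\qquad\text{where }h_t=h(\widehat f_t,\widehat f_{t,\lambda}).
$$

**Proof.** Write $h_t^\circ=h^\circ(\widehat f_t,\widehat f_{t,\lambda})$, which is predictable. Fix $\theta$ and put $x_t=-h_t^\circ e_t/(2k)$. As in [2], the inequality $\exp(x-x^2/2)\le1+x+x^2/2$ shows that
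$$
\exp\sum_{t=\tau}^{u}\Big(x_t-\tfrac12x_t^2-\tfrac12E[x_t^2\mid\mathcal F_{t-1}]\Big)
$$
is a supermartingale in $u$ with initial value one. Apply the maximal inequality and a union bound over $\Theta$. With probability at least $1-\delta$, for all $h,\lambda,I$ and $k\le T$,
$$
-\sum_{t\in I}h_t^\circ e_t\le2kL+\frac1{4k}\sum_{t\in I}h_t^2(e_t^2+v_t^2). \tag{9}
$$

The rest of the argument is pathwise. By (8), the sum of the weights always equals $|\Theta|$, so $\log W_{\theta,t}\le L$. Also $B_T\le B$. Let $\tau$ be the first point of $I$, and suppose that $B\le k\le T$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$
\sum_{t\in I}h_t^\circ\widetilde Z_t\le2kL+\frac1{2k}\sum_{t\in I}h_t^2Z_t^2. \tag{10}
$$
We have $f_t-\widehat f_t=Z_t-e_t$ and $Z_t^2\le2+2e_t^2$. Moreover $|Z_t-\widetilde Z_t|\le B_t-B_{t-1}$, and these increments sum to at most $B-1$. With $V=\sum_{t\in I}h_t^2s_t^2$, inequalities (7), (9) and (10) give
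$$
\sum_{t\in I}h_t(f_t-\widehat f_t)\le B+4kL+\frac{5V}{4k}.
$$
Choose $k=\lceil B+\sqrt{V/L}\,\rceil\le2B+\sqrt{V/L}$. If $k\le T$, the assertion follows. If $k>T$, the asserted bound exceeds $T$ and holds trivially. ∎

**Theorem 1** *Assume (1) with $f_t\in[0,1]$. With probability at least $1-\delta$, the following hold simultaneously for all $\lambda\in\Lambda$ and all intervals $I$.*

*(a) Every feasible criterion satisfies*
$$
A_I(\Phi,\lambda)\le100\,\|\Phi\|\,\kappa_I^{\alpha} \tag{11}
$$
*with $\alpha=1/4$. One may take $\alpha=1/3$ if $\Phi$ is monotone, and $\alpha=1/2$ if $\Phi$ was named in advance. In particular, every loss with $c(\ell)<\infty$ satisfies*
$$
\frac1{|I|}\sum_{t\in I}\ell(f_t,\widehat f_t)\le c(\ell)\Big\{\frac1{|I|}\sum_{t\in I}\ell(f_t,\widehat f_{t,\lambda})+200\,\|\ell\|\,\kappa_I^{1/3}\Big\}.
$$

*(b) Every location loss with $c_\phi<\infty$ satisfies*
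$$
\frac1{|I|}\sum_{t\in I}\phi(f_t-\widehat f_t)\le c_\phi\Big\{\frac1{|I|}\sum_{t\in I}\phi(f_t-\widehat f_{t,\lambda})+110\,\|\phi\|\,\kappa_I^{1/2}\Big\},
$$
*where $\|\phi\|$ is the Lipschitz constant of $\phi$ on $[-2,2]$.*

*(c) For squared error,*
$$
\sum_{t\in I}(f_t-\widehat f_t)^2\le\sum_{t\in I}(f_t-\widehat f_{t,\lambda})^2+81L\max_{t\in I}s_t^2+18BL.
$$

**Proof.** Work on the event of Lemma 2. Fix $\lambda$ and $I$, and write $\kappa=\kappa_I$ and
$$
S(h)=\frac1{|I|}\sum_{t\in I}h(\widehat f_t,\widehat f_{t,\lambda})(f_t-\widehat f_t).
$$
If $h^{(1)},\dots,h^{(D)}$ are probes with $\sum_d|h^{(d)}|\le1$, then Lemma 2 and the Cauchy–Schwarz inequality give
$$
\sum_{d=1}^DS(h^{(d)})\le9\big(\sqrt{D\kappa}+D\kappa\big). \tag{12}
$$

For (a), we may assume that $\|\Phi\|=1$. By (5), we may also assume that $\kappa\le1$. By (6),
$$
A_I(\Phi,\lambda)\le S(\psi_M)+3/M.
$$
Each term $\psi_{ij}S(\chi_i\chi_j)$ of $S(\psi_M)$ is at most $S(\pm\chi_i\chi_j)$ for a suitable sign. Applying (12) with $D=(M+1)^2\le4M^2$, we obtain
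$$
A_I(\Phi,\lambda)\le3/M+18M\sqrt\kappa+36M^2\kappa .
$$
The choice $M=\lfloor\kappa^{-1/4}\rfloor$ lies between 1 and $T$ and gives the bound $60\kappa^{1/4}$.

If $\Phi$ is monotone, take $\psi$ nondecreasing in $b$. Summation by parts gives, on $[0,1]$,
$$
\sum_{j=0}^M\psi_{ij}\chi_j=\psi_{i0}\,\rho_0+\sum_{j=1}^M(\psi_{ij}-\psi_{i,j-1})\rho_j. \tag{13}
$$
The absolute values of the coefficients on the right sum to at most 3. For each $i$, let $h^{(i)}$ maximize $S$ among the probes $\pm\chi_i(m)\rho_j(b)$. Then $S(\psi_M)\le3\sum_iS(h^{(i)})$ and $\sum_i|h^{(i)}|\le1$. Now (12) applies with $D=M+1\le2M$, so
$$
A_I(\Phi,\lambda)\le3/M+27\big(\sqrt{2M\kappa}+2M\kappa\big).
$$
The choice $M=\lfloor\kappa^{-1/3}\rfloor$ gives the bound $100\kappa^{1/3}$. The statement about losses follows because $\|\Phi_{\ell,c}\|\le2c\|\ell\|$ for $c\ge1$.

If $\Phi$ was named, $\psi_T$ is itself a probe. Then (12) with $D=1$ gives $A_I(\Phi,\lambda)\le3/T+18\sqrt\kappa\le21\sqrt\kappa$.

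For (b), the case $\kappa>1$ is again trivial. The criterion
$$
\Phi(x,m,b)=\frac{\phi(x-m)-c_\phi\,\phi(x-b)}{2c_\phi\|\phi\|}
$$
is feasible and monotone on $[-1,1]^3$, with $\|\Phi\|\le1$. It also satisfies $\Phi(x,m,b)=\Phi(x-m,0,b-m)$. Apply Lemma 1 on $[-1,1]$ and take $M=T$. For $x,m,b\in[0,1]$,
$$
\Phi(x,m,b)\le\sum_{|j|\le T}\psi(0,j/T)\,\chi_j(b-m)\,(x-m)+1/T.
$$
As in (13), the coefficient of $x-m$ is a combination of the probes $\pm\rho_j(b-m)$ with total weight at most 3. Thus $A_I(\Phi,\lambda)\le1/T+54\sqrt\kappa\le55\sqrt\kappa$, which is (b).

For (c), use the probe $b-m$, so that $h_t=\widehat f_{t,\lambda}-\widehat f_t$ and
$$
(f_t-\widehat f_t)^2-(f_t-\widehat f_{t,\lambda})^2=2h_t(f_t-\widehat f_t)-h_t^2 .
$$
Put $y^2=\sum_{t\in I}h_t^2$. By Lemma 2, the sum of these differences over $I$ is at most $18y(L\max_Is_t^2)^{1/2}+18BL-y^2$. Maximizing over $y$ completes the proof. ∎

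To see the size of the remainders, take $I=\{1,\dots,T\}$, $\delta=1/T$ and $N$ polynomial in $T$. By (5) and Jensen's inequality,
$$
E\max_\lambda A_I(\Phi,\lambda)\le\|\Phi\|\{100(E\kappa_I)^\alpha+1/T\}.
$$
If the noise is uniformly sub-Gaussian, then $EB=O(\sqrt{\log T})$ and $E\kappa_I=O(T^{-1}\log^{3/2}T)$. This gives the rates stated in the introduction. If we assume only that $T^{-1}\sum_tEv_t^2$ is bounded, then $EB=O(\sqrt T)$, and the remainders in (a) and (b) still tend to zero.

### 3.3. Local adaptation

The local procedure of [5] requires a window over which prediction errors are compared. No such window is needed here, because Theorem 1 holds on all intervals together. Let $\lambda_1,\dots,\lambda_T$ be any sequence of parameters which is constant on each of $J$ consecutive intervals. Summing (11) over these intervals and using the concavity of $x^\alpha$, we get
$$
\frac1T\sum_{t=1}^T\Phi(f_t,\widehat f_t,\widehat f_{t,\lambda_t})\le100\,\|\Phi\|\Big\{\frac{JL\,(B+\max_ts_t^2)}{T}\Big\}^{\alpha}.
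$$
The change points and the parameters may be chosen with full knowledge of the trend and the data, and differently for each criterion.

### 3.4. Optimality of the factors and of the remainders

Let $\widetilde f=(\widetilde f_1,\dots,\widetilde f_T)$ be any estimator. It may be randomized, and it may use the whole sample unless it is said to be causal. Write
$$
\widetilde A(\Phi,\lambda)=\frac1T\sum_{t=1}^T\Phi(f_t,\widetilde f_t,\widehat f_{t,\lambda}).
$$
A sequence of estimators *obeys* $\Phi$ under a class of noise laws if
$$
\limsup_{T\to\infty}\ \sup\ \max_\lambda E\widetilde A(\Phi,\lambda)\le0,
$$
where the supremum is over deterministic trends in $[0,1]^T$ and over the laws in the class. Let $\mathcal N$ be the class of independent centred sequences with $E\exp(ue_t)\le\exp(u^2)$ for all real $u$. For polynomially many filters, our filter obeys every feasible criterion under $\mathcal N$, and under any fixed i.i.d. noise of finite variance. The next theorem is the converse.

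**Theorem 2** *Let $\Phi$ be a criterion which is not feasible. There is a family of two constant filters for which the following hold.*

*(a) Under any given law of i.i.d. centred noise with finite variance, no causal estimator obeys both $\Phi$ and $(x-m)^2-(x-b)^2$.*

*(b) Under $\mathcal N$, no estimator obeys both $\Phi$ and a criterion $\Phi_{\ell,c}$, whatever the loss $\ell$ and the finite factor $c$. In particular, no factor below $c(\ell)$ can be guaranteed in (2) with a vanishing remainder.*

*For absolute error, a factor below 2 is also impossible under $\mathcal N$ when the family consists of the moving averages with windows $1,\dots,T$.*

**Proof.** Choose $X$ and $b$ such that $E\Phi(X,m,b)>0$, where $m=EX$. Let the two filters be the constants $m$ and $b$. Generate $Y_t=X_t+e_t$, where the $X_t$ are independent copies of $X$, independent of the noise. The noise has the given law in (a) and is standard normal in (b).

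Given $(X_t)$, this is model (1) with a deterministic trend. An estimator which obeys a criterion therefore also obeys it on average over $(X_t)$. It suffices to prove that
$$
\frac1T\sum_{t=1}^TE|\widetilde f_t-m|\to0. \tag{14}
$$
Indeed, the Lipschitz property then gives $T^{-1}\sum_tE\Phi(X_t,\widetilde f_t,b)\to E\Phi(X,m,b)>0$.

In (a), $\widetilde f_t$ is independent of $X_t$. Hence $E(X_t-\widetilde f_t)^2-E(X_t-m)^2=E(\widetilde f_t-m)^2$, and the quadratic criterion implies (14).

In (b), the same observations arise from the constant trend $m$ with noise $X_t-m+e_t$. This noise belongs to $\mathcal N$ by Hoeffding's lemma. The first filter is now exact, so obeying $\Phi_{\ell,c}$ forces $T^{-1}\sum_tE\ell(m,\widetilde f_t)\to0$. Since $\ell(m,a)$ is bounded away from zero outside each neighbourhood of $m$, (14) follows. The last sentence of (b) is the case $\Phi=\Phi_{\ell,c}$.

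For moving averages, let $\omega_t=\pm1$ alternate in runs of length $p=\lceil\sqrt T\rceil$. Let $U_t$ be independent Bernoulli variables with mean $\pi\in(0,1)$. Put $X_t=(1+\omega_tU_t)/2$ and $m_t=EX_t$, and again let $Y_t=X_t+e_t$ with standard normal noise.

Apart from a vanishing fraction of dates, the window $\lceil T^{1/4}\rceil$ lies within the current run. The mean absolute distance of this moving average from $m_t$ therefore tends to zero. Reading the data as having trend $m_t$, we see that any finite factor forces (14) with $m_t$ in place of $m$. Now read the data as having trend $X_t$. The mean absolute error of $\widetilde f$ then tends to $E|X_t-m_t|=\pi(1-\pi)$. For $t>2p$, the moving average with window $2p$ has mean $1/2$ and variance at most $1/p$ before truncation, so its error tends to $\pi/2$. Hence $c\ge2(1-\pi)$ for every $\pi$. ∎

We turn to the remainders. Here the noise is known, and in the first two bounds the estimator is allowed an arbitrarily large factor.

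**Theorem 3** *Let the noise be i.i.d. standard normal. There is an absolute constant $a_0>0$ with the following property. For every $c\ge1$ and all $T\ge T_0(c)$, each bound below holds for a suitable pair of deterministic filters and every estimator. The suprema include all deterministic trends $f\in[0,1]^T$.*

*(a) For the absolute error $\ell$,*
$$
\sup_{f,\lambda}E\widetilde A(\Phi_{\ell,c},\lambda)\ge a_0T^{-1/2}.
$$

*(b) Over the losses $\ell_r$ of Example 4,*
$$
\sup_{f,\lambda,r}E\widetilde A(\Phi_{\ell_r,c},\lambda)\ge a_0(cT)^{-1/3}.
$$

*(c) Over the feasible criteria with $\|\Phi\|\le1$,*
$$
\sup_{f,\lambda,\Phi}E\widetilde A(\Phi,\lambda)\ge a_0T^{-1/4}.
$$

**Proof.** We use Assouad's method. Split the dates into $D\le T$ blocks, each of length at most $2T/D$. On block $d$ put $f_t=z_d+\Delta\xi_d$, where the $z_d$ are fixed and the $\xi_d$ are independent random signs. Suppose that
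$$
2\Delta^2T/D\le1. \tag{15}
$$
The best test of $\xi_d$ then errs with probability at least $P\{N(0,1)>1\}>1/7$. Thus, for $t$ in block $d$,
$$
P\{\xi_d(\widetilde f_t-z_d)\le0\}\ge1/7,\qquad\text{and so}\qquad E|\widetilde f_t-f_t|\ge\Delta/7. \tag{16}
$$
Expectations in this proof include the signs. A bound on such an average also holds for at least one value of the signs.

(a) Take $D=1$, $z_1=1/2$ and $\Delta=(2T)^{-1/2}$, with the filters $1/2\pm\Delta$. One filter is exact, so (16) gives the assertion.

(b) Put $\beta=1/(56c)$ and assume that $T\ge\beta^{-2}$. Take
$$
D=\lceil(2\beta^2T)^{1/3}\rceil,\qquad z_d=(d-1/2)/D,\qquad\Delta=\beta/D.
$$
Then (15) holds and $\Delta\ge\{\beta/(16T)\}^{1/3}$. The filters are $\widehat f_{t,\pm}=z_d\pm\Delta$ on block $d$. Let $r_\pm(x)$ be the distance from $x$ to the set $\{z_d\pm\Delta:\xi_d=\pm1\}$, with $r_\pm=1$ if that set is empty. Write $\ell_\pm$ for the corresponding losses.

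Consider a block with $\xi_d=1$. There $r_+(f_t)=0$, so $\ell_+(f_t,\cdot)$ is the absolute error, and $\widehat f_{t,+}$ is exact. Also $r_-(f_t)\ge1/D-2\Delta$, so $\ell_-(f_t,\widehat f_{t,-})\le4D\Delta^2=4\beta\Delta$. Blocks with $\xi_d=-1$ are symmetric. On every date, therefore,
$$
\sum_{\pm}\big\{\ell_\pm(f_t,\widetilde f_t)-c\,\ell_\pm(f_t,\widehat f_{t,\pm})\big\}\ge|\widetilde f_t-f_t|-\Delta/14 .
$$
By (16), the right side has expectation at least $\Delta/14$. For some value of the signs, one of the two losses thus has expected average excess at least $\Delta/28$.

(c) Let $T\ge4$, $M=\lceil T^{1/4}\rceil$, $\Delta=1/(8M)$ and $x_i=(i-1/2)/M$. Use $D=M^2$ blocks indexed by pairs $(i,j)$, with $z_{ij}=x_i$. Condition (15) holds. On block $(i,j)$ the filters are $\widehat f_{t,1}=x_i$ and $\widehat f_{t,2}=x_j$.

Let $u(y)$ equal 1 for $|y|\le2\Delta$ and 0 for $|y|\ge4\Delta$, and be linear in between. Put
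$$
w(m,b)=\sum_{i,j}\xi_{ij}\,u(m-x_i)\,u(b-x_j).
$$
At most one term is nonzero at any point, so $|w|\le1$ and $\|w\|\le1/(2\Delta)$. Let $[y]$ denote the projection of $y$ onto $[-3\Delta,3\Delta]$, and define
$$
\Phi_1=4(|m-b|-\Delta)_+-4(|x-b|-\Delta)_+,\qquad
\Phi_2=w(m,b)\,[x-m]-(|x-m|-3\Delta)_+ .
$$
The first criterion is feasible by Jensen's inequality. The second is feasible because $\Phi_2\le w(m,b)(x-m)$. Both have Lipschitz constant at most 8, and $\Phi_2\ge-|x-m|$.

On block $(i,j)$, write $y=\widetilde f_t-x_i$ and
$$
\Psi_t=\Phi_1(f_t,\widetilde f_t,x_i)+\Phi_2(f_t,\widetilde f_t,x_j).
$$
If $|y|\le2\Delta$, then $\Psi_t=4(|y|-\Delta)_++\Delta-\xi_{ij}y$. This is nonnegative, and it is at least $\Delta$ when $\xi_{ij}y\le0$. If $|y|>2\Delta$, then $\Psi_t\ge4(|y|-\Delta)-|y|-\Delta\ge\Delta$. By (16), $E\Psi_t\ge\Delta/7$. For some value of the signs, one of $\Phi_1/8$ and $\Phi_2/8$ thus has expected average at least $\Delta/112$. ∎

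Since $c(\ell_r)\le16$, part (b) with $c=16$ shows that the exponent $1/3$ in Theorem 1 is sharp. Yet any one of the losses $\ell_r$ admits the exponent $1/2$ if it is named in advance. This differs from omniprediction of observed binary outcomes. There the forecast may be transformed for each loss, and all Lipschitz losses can be served at essentially the rate of a single one [16].

## 4. Applications to volatility estimation

### 4.1. Reduction to a filtering problem

Let the returns be $R_t=\sigma_t\zeta_t$, where $\sigma_t$ is predictable and lies in a known interval $[\sigma_-,\sigma_+]$ with $0<\sigma_-<\sigma_+$. As in [5], we filter $Y_t=|R_t|^\gamma$ for a given $\gamma>0$. The scale of the volatility is fixed by
$$
E\big[\,|\zeta_t|^\gamma\mid\mathcal F_{t-1}\big]=1. \tag{17}
$$
We assume that $\sup_tE|\zeta_t|^{2\gamma}<\infty$. The law of the innovations is otherwise unknown.

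Then (1) holds with $f_t=\sigma_t^\gamma$ and with $Ev_t^2$ bounded. Theorem 1 applies on the interval $[\sigma_-^\gamma,\sigma_+^\gamma]$. For polynomially many filters, which may mix exponential smoothers with recursively fitted GARCH models, it gives every finite factor $c(\ell)$ with a vanishing remainder.

These factors remain optimal within the volatility model. Given $c<c(\ell)$, take $X_t$, $m$ and $b$ as in the proof of Theorem 2. Let $G_t$ be independent centred normal variables with $E|G_t|^\gamma=1$, and put $R_t=X_t^{1/\gamma}G_t$. These returns have volatility $X_t^{1/\gamma}$ and normal innovations. They also have constant volatility $m^{1/\gamma}$ and innovations $(X_t/m)^{1/\gamma}G_t$, which satisfy (17). The second description forces (14), and the first then excludes the factor $c$.

For $\gamma=2$, the squared error in $\sigma_t^2$ and the Gaussian quasi-likelihood loss $x/a-\log(x/a)-1$ have factor 1. The absolute error in $\sigma_t^2$ has factor 2.

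### 4.2. Effect of the power transformation

Errors in the volatility itself, with $\widehat\sigma_t=\widehat f_t^{\,1/\gamma}$, lead to factors that depend on $\gamma$ and on the ratio $K=\sigma_+/\sigma_-$.

**Theorem 4** *In the model of Section 4.1, the optimal factor for the loss $|\sigma_t-\widehat\sigma_t|$ is*
$$
1+\max\{q(K),\,q(1/K)\},\qquad\text{where}\quad q(k)=\frac{k^\gamma-1}{\gamma(k-1)} .
$$
*For $\gamma=2$, the optimal factor for the loss $(\sigma_t-\widehat\sigma_t)^2$ is $2(1+K)/(1+\sqrt K)^2$.*

**Proof.** By Section 4.1, it remains to compute $c(\ell)$. With $q(1)=1$, the function $q$ is positive and monotone. Hence $Q=\max\{q(K),q(1/K)\}\ge1$ is its maximum on $[1/K,K]$.

Given $X$ and $b$, put $S=(X/b)^{1/\gamma}\in[1/K,K]$ and $k_0=(ES^\gamma)^{1/\gamma}$. The ratio to be bounded is $E|S-k_0|/E|S-1|$. For $\gamma\ge1$, Jensen's inequality and the tangent to $y^{1/\gamma}$ at $y=1$ give
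$$
E(S-1)\le k_0-1\le E(S^\gamma-1)/\gamma=E\{q(S)(S-1)\}.
$$
For $\gamma\le1$ both inequalities are reversed. In either case $|k_0-1|\le Q\,E|S-1|$, so the ratio is at most $1+Q$.

Conversely, take $k\in\{K,1/K\}$ and place $b$ at the appropriate end of the interval. Let $S=k$ with probability $\pi$ and $S=1$ otherwise. As $\pi\to0$, we have $k_0-1\sim\pi q(k)(k-1)$, and the ratio tends to $1+q(k)$.

For the second loss, put $S=\sqrt X$ and $\varrho=ES/\sqrt{ES^2}$. The best constant has expected loss $\operatorname{Var}S$, and
$$
\frac{E(S-\sqrt{ES^2})^2}{\operatorname{Var}S}=\frac{2(1-\varrho)}{1-\varrho^2}=\frac2{1+\varrho}.
$$
Since $(S-\sigma_-)(\sigma_+-S)\ge0$,
$$
(\sigma_-+\sigma_+)ES\ge ES^2+\sigma_-\sigma_+\ge2\sqrt{\sigma_-\sigma_+ES^2}.
$$
Thus $\varrho\ge2\sqrt K/(1+K)$. Equality holds for the law on $\{\sigma_-,\sigma_+\}$ with $ES^2=\sigma_-\sigma_+$. ∎

**Table 1.** Optimal factors for errors in the volatility.

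| Loss | Filtered series | $K=2$ | $K=5$ | $K=10$ | $K\to\infty$ |
|---|---|---|---|---|---|
| absolute | $R_t^2$ | 2.50 | 4.00 | 6.50 | $\infty$ |
| absolute | $\lvert R_t\rvert$ | 2 | 2 | 2 | 2 |
| absolute | $\lvert R_t\rvert^{1/2}$ | 2.17 | 2.38 | 2.52 | 3 |
| squared | $R_t^2$ | 1.03 | 1.15 | 1.27 | 2 |

Each row refers to its own normalization (17). With squared returns, neither loss is robust in the sense of [17], but the consequences are very different. The factor for squared error stays below 2, while that for absolute error grows linearly in $K$. The latter remains bounded as $K\to\infty$ exactly when $\gamma\le1$. This is in line with the observation in [5] that square roots of absolute returns give more stable estimates than their squares.
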